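\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nul}{\mathrm{o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MCR}{M_\mathrm{CR}}
\newcommand{\thetals}{\hat{\theta}^\mathrm{LS}_N}
\newcommand{\thetawls}{\hat{\theta}^\mathrm{WLS}_N}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Asymptotic Efficiency for\\ Weighted Null-Space Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted null-space fitting (WNSF) estimates a Box-Jenkins model from open- or closed-loop data by solving three least-squares problems.
Galrinho, Rojas, and Hjalmarsson showed that it has the same asymptotic distribution as the prediction error method, using the limit theory of ARX estimates of growing order.
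In this paper, we give a short proof that does not call on that theory.
The two model-reduction steps are linearized once, deterministically, with the sample covariance of the ARX regressors left in place.
This matrix cancels its own inverse in the ARX estimate, and a martingale of fixed dimension remains.
Strong consistency, with its rate, follows from the same linearization.
Also, an example shows that a truncation condition used in both proofs has to be stated as an assumption.
\end{abstract}

\section{Introduction}

The accuracy of a parametric identification method is usually measured against the prediction error method (PEM), which attains the Cram\'er-Rao bound for Gaussian noise~\cite{ljung}.
Its cost function, however, is in general not convex.

One way around this difficulty is to fit a high-order model by least squares and then reduce it.
For time series, the idea goes back to Durbin~\cite{durbin}; see~\cite{dufour} for later developments.
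For dynamical systems, statistically efficient reductions were formulated in~\cite{wahlberg,ipem}.
Weighted null-space fitting (WNSF)~\cite{wnsf14} performs the reduction with two further least-squares steps.
Galrinho, Rojas, and Hjalmarsson~\cite{wnsf} proved that it is strongly consistent and, as their main result, that it has the asymptotic distribution of PEM.

Their proof rests on five results of Ljung and Wahlberg~\cite[Lemmas 4.1, 4.2, 5.1, Theorems 5.1, 7.3]{lw}.
The last is a central limit theorem for deterministic linear functions of an ARX estimate of growing order.
To bring the WNSF error into that form, its factors are exchanged one at a time, in six replacements that each require a rate estimate.
The limiting covariance is identified by multiplying out block-Toeplitz matrices.
Later work has extended the method to non-parametric noise models~\cite{spwnsf} and state-space models~\cite{he}.
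Mu~\cite{mu} obtains the same asymptotic distribution with a different estimator, again starting from~\cite{lw}.
We know of no earlier simplification of the proof in~\cite{wnsf}.

In this paper, we give a direct proof based on two observations.
First, the sample covariance $R$ of the ARX regressors should not be replaced by its limit.
The WNSF weighting contains $R$ and the ARX error contains $R^{-1}$, so the two cancel in the leading term.
What is left is a martingale of fixed dimension, and no limit distribution for the ARX estimate is needed.
Second, the Toeplitz matrices of the method combine into the Jacobian of the ARX coefficients with respect to the model parameters.
The limiting covariance then follows from the chain rule.
Beyond elementary probability, we use only Burkholder's inequality and the martingale central limit theorem.
No result of~\cite{wnsf} or~\cite{lw} is assumed.

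Several ingredients are known.
The residual identity~\eqref{eq:identity} at the true parameter, the Toeplitz norm bounds, and the use of coprimeness come from~\cite{wnsf}.
That a preliminary error of order $o(N^{-1/4})$ is harmless when it enters quadratically is the usual principle behind one-step estimators, as applied in~\cite{mu}.
Bounding a growing covariance matrix entrywise, and splitting the regression error into noise and truncation terms, are standard for long autoregressions~\cite{berk,lewis,lw}; see~\cite{arxinf} for a recent treatment.
Our Lemma~\ref{lem:R} and the rate~\eqref{eq:Deltarate} are versions of results in~\cite{lw}, which we prove directly, the latter with an exponential bound of Freedman's type~\cite{freedman}.

Section~\ref{sec:prel} contains the setting, and Section~\ref{sec:wnsf} the method.
The theorems are stated in Section~\ref{sec:prop} and proved in the appendices.
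Section~\ref{sec:ex} shows that the truncation condition cannot be omitted.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item $\norm{\cdot}$ is the Euclidean or spectral norm, and $\norm{X}_{L^p}:=(\E\norm{X}^p)^{1/p}$.
\item $q^{-1}$ is the unit delay, and $\Gamma_n:=[q^{-1}\;\cdots\;q^{-n}]^\top$. In integrals over $\omega$, filters are evaluated at $q=e^{i\omega}$.
\item For $X(q)=\sum_{k\ge0}x_kq^{-k}$, $\T_{n,m}(X)$ is the lower-triangular $n\times m$ Toeplitz matrix with first column $[x_0\;\cdots\;x_{n-1}]^\top$. As a combination of shifts, it has norm at most $\sum_k|x_k|$.
\item In inequalities, $C$ is a constant that may change from line to line, but does not depend on $n$, $N$, or time indices.
\item $O_p$ and $o_p$ denote orders in probability, and $\Rightarrow$ denotes convergence in distribution.
\item $\sum_t$ stands for $\sum_{t=n+1}^N$.
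\end{itemize}

\subsection{Definitions and Assumptions}

The setting is that of~\cite{wnsf}, with its definitions written out.

\begin{assumption}[Model and true system]
\label{ass:model}
The data satisfy $y_t=G(q,\theta_\nul)u_t+H(q,\theta_\nul)e_t$, where
\begin{align*}
G(q,\theta)&=\frac{L}{F}=\frac{l_1q^{-1}+\dots+l_{m_l}q^{-m_l}}{1+f_1q^{-1}+\dots+f_{m_f}q^{-m_f}},\\
H(q,\theta)&=\frac{C}{D}=\frac{1+c_1q^{-1}+\dots+c_{m_c}q^{-m_c}}{1+d_1q^{-1}+\dots+d_{m_d}q^{-m_d}},
\end{align*}
and $\theta=[f^\top\;l^\top\;c^\top\;d^\top]^\top$.
With the subscript $\nul$ marking evaluation at $\theta_\nul$, the filters $G_\nul$, $H_\nul$, and $1/H_\nul$ are stable.
The pairs $(L_\nul,F_\nul)$ and $(C_\nul,D_\nul)$ are coprime, and the orders are correct: at least one polynomial in each pair has its full degree.
\end{assumption}

\begin{assumption}[Noise]
\label{ass:noise}
We have $\sup_{t\in\mathbb{Z}}\E|e_t|^{10}<\infty$.
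For $t\ge1$, given $\{e_s,u_s:s<t\}$, the variable $e_t$ has conditional mean zero and conditional variance $\sigma_\nul^2$.
\end{assumption}

Let $w_t:=[r_t\;\;e_t]^\top$, with $r_t$ the reference, and $x_t:=[-y_t\;\;u_t]^\top$.
The sample covariance of a signal $v$ at lag $0\le\tau<N$ is $R^N_{vv}(\tau):=N^{-1}\sum_{t=\tau+1}^Nv_tv_{t-\tau}^\top$.
Throughout, $f_N:=\sqrt{\log N/N}$.

\begin{assumption}[Input]
\label{ass:input}
The input is $u_t=-K(q)y_t+r_t$, and the following hold.
\begin{enumerate}[i)]
\item The reference is uniformly bounded and independent of the noise. It has a covariance function $R_{rr}$ such that $\max_{0\le\tau<N}|R^N_{rr}(\tau)-R_{rr}(\tau)|=O(f_N)$ w.p.1.
\item Its spectrum is $\Phi_r=|F_r|^2$, with $F_r$ BIBO stable.
\item The closed loop $x_t=\Pi(q)w_t=\sum_{k\ge0}\Pi_kw_{t-k}$ satisfies $\sum_k\sqrt{k}\norm{\Pi_k}<\infty$.
\item $\sup_\omega|K(e^{i\omega})|<\infty$.
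\item $\Phi_w=\operatorname{diag}(\Phi_r,\sigma_\nul^2)$ is uniformly positive definite.
\end{enumerate}
\end{assumption}

Open-loop data correspond to $K=0$, and zero initial conditions to $w_t=0$ for $t\le0$.

\subsection{The Prediction Error Method}

The asymptotic covariance of PEM is $\sigma_\nul^2\MCR^{-1}$~\cite[Chap.~9]{ljung}, where
\begin{equation}
\MCR:=\frac1{2\pi}\int_{-\pi}^{\pi}\Omega\Phi_z\Omega^*d\omega,\quad
\Omega:=\frac{1}{H_\nul}\begin{bmatrix}\nabla G&\nabla H\end{bmatrix}.
\label{eq:MCR}
\end{equation}
Here, $\Phi_z$ is the spectrum of $z_t:=[u_t\;\;e_t]^\top$, and $\nabla$ is the gradient with respect to $\theta$ at $\theta_\nul$.
Carrying out the differentiation gives the form used in~\cite{wnsf},
\[
\Omega=\begin{bmatrix}
-\frac{G_\nul}{H_\nul F_\nul}\Gamma_{m_f}&0\\
\frac{1}{H_\nul F_\nul}\Gamma_{m_l}&0\\
0&\frac1{C_\nul}\Gamma_{m_c}\\
0&-\frac1{D_\nul}\Gamma_{m_d}
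\end{bmatrix}.
\]

\subsection{High-Order ARX Modeling}

Define the power series
\[
A:=\frac1H=1+\sum_{k\ge1}a_kq^{-k},\qquad B:=\frac GH=\sum_{k\ge1}b_kq^{-k},
\]
and let $\eta^n(\theta):=[a_1\;\cdots\;a_n\;\;b_1\;\cdots\;b_n]^\top$ and $\eta^n_\nul:=\eta^n(\theta_\nul)$.
By stability, $\gamma_k:=|a_k^\nul|+|b_k^\nul|$ decays exponentially.
With the regressor $\varphi_t^n:=(I_2\otimes\Gamma_n)x_t$, the system equation $A_\nul y_t=B_\nul u_t+e_t$ becomes
\[
y_t=(\varphi^n_t)^\top\eta^n_\nul+e_t+v_t,\qquad v_t:=\sum_{k>n}[a_k^\nul\;\;b_k^\nul]\,x_{t-k}.
\]
The ARX estimate of order $n$ is
\begin{equation}
\hat\eta_N:=[R^n_N]^{-1}\frac1N\sum_t\varphi^n_ty_t,\quad
R^n_N:=\frac1N\sum_t\varphi^n_t(\varphi^n_t)^\top.
\label{eq:step1}
\end{equation}
Its error $\Delta_N:=\hat\eta_N-\eta^n_\nul$ therefore satisfies
\begin{equation}
R^n_N\Delta_N=s_N+\beta_N,
\label{eq:normal}
\end{equation}
where the noise and truncation terms are
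\[
s_N:=\frac1N\sum_t\varphi^n_te_t,\qquad\beta_N:=\frac1N\sum_t\varphi^n_tv_t.
\]

\section{Weighted Null-Space Fitting Method}
\label{sec:wnsf}

A vector $\eta\in\mathbb{R}^{2n}$ defines ARX polynomials $A_\eta$ and $B_\eta$, with constant terms $1$ and $0$.
WNSF looks for a $\theta$ that makes $CA_\eta-D$ and $FB_\eta-LA_\eta$ small.
The coefficients of $q^{-1},\dots,q^{-n}$ in these two expressions form the vector $\eta-Q_n(\eta)\theta$, where
\[
Q_n(\eta):=\begin{bmatrix}0&0&-\T(A_\eta)&\T(1)\\-\T(B_\eta)&\T(A_\eta)&0&0\end{bmatrix}.
\]
The blocks have $n$ rows and, from left to right, $m_f$, $m_l$, $m_c$, and $m_d$ columns.

As a function of $\eta$, this vector is affine, with linear part
\[
T_n(\theta):=\begin{bmatrix}\T_{n,n}(C)&0\\-\T_{n,n}(L)&\T_{n,n}(F)\end{bmatrix},
\]
and it vanishes at $\eta=\eta^n(\theta)$.
Hence, for all $\eta$ and $\theta$,
\begin{equation}
\eta-Q_n(\eta)\theta=T_n(\theta)\big(\eta-\eta^n(\theta)\big).
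\label{eq:identity}
\end{equation}
Setting $\eta=\eta^n_\nul$ and differentiating at $\theta=\theta_\nul$, we obtain
\begin{equation}
J_n:=\frac{\partial\eta^n}{\partial\theta^\top}(\theta_\nul)=T_n^{-1}(\theta_\nul)Q_n(\eta^n_\nul).
\label{eq:J}
\end{equation}

The three steps of the method are the following.
\begin{enumerate}
\item Compute $\hat\eta_N$ from~\eqref{eq:step1}, and set $Q:=Q_n(\hat\eta_N)$.
\item Compute $\thetals:=(Q^\top Q)^{-1}Q^\top\hat\eta_N$.
\item Compute $\thetawls:=(Q^\top WQ)^{-1}Q^\top W\hat\eta_N$, where
\[
W:=T_n^{-\top}(\thetals)\,R^n_N\,T_n^{-1}(\thetals).
\]
\end{enumerate}
We will see that these inverses exist for all large $N$, w.p.1; until then, the estimates may be defined arbitrarily.
In~\cite{wnsf}, Step~1 is regularized when $\norm{[R^n_N]^{-1}}$ exceeds a large fixed threshold.
By Lemma~\ref{lem:R}, this happens only finitely often w.p.1, so our results cover both versions.

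\section{Asymptotic Properties}
\label{sec:prop}

From here on, $n=n(N)$ and $d(N):=\sum_{k>n(N)}\gamma_k$.

\begin{assumption}[ARX-model order]
\label{ass:order}
As $N\to\infty$,
\begin{enumerate}[label=D\arabic*.,leftmargin=*]
\item $n\to\infty$;
\item $n^{4+\delta}/N\to0$ for some $\delta>0$;
\item $\sqrt N\,d(N)\to0$.
\end{enumerate}
\end{assumption}

All three conditions are stated and used in~\cite[Sec.~IV]{wnsf}, but D3 is presented there as a consequence of the other assumptions.
It is not one, and Section~\ref{sec:ex} shows that Theorem~\ref{thm:clt} is false without it.
The condition is mild: it holds, for instance, whenever $n/\log N\to\infty$.

The first two results concern consistency.

\begin{theorem}
\label{thm:ls}
Under Assumptions~\ref{ass:model}--\ref{ass:input}, D1, and D2, we have $\thetals\to\theta_\nul$ w.p.1, and
\begin{equation}
\norm{\thetals-\theta_\nul}=O\bigg(\sqrt{\frac{n\log N}{N}}+d(N)\bigg)\quad\text{w.p.1}.
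\label{eq:rate}
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:cons}.
\end{proof}

Under D3, the term $d(N)$ is negligible, and~\eqref{eq:rate} is the rate in~\cite[Theorem~1]{wnsf}.

\begin{theorem}
\label{thm:wls}
Under Assumptions~\ref{ass:model}--\ref{ass:input}, D1, and D2, we have $\thetawls\to\theta_\nul$ w.p.1, also at the rate~\eqref{eq:rate}.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:cons}.
\end{proof}

The main result is~\cite[Theorem~3]{wnsf}.

\begin{theorem}
\label{thm:clt}
Under Assumptions~\ref{ass:model}--\ref{ass:order}, $\MCR$ is positive definite and
\[
\sqrt N(\thetawls-\theta_\nul)\Rightarrow\mathcal{N}(0,\sigma_\nul^2\MCR^{-1}).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:clt}.
\end{proof}

To see how the proof goes, define
\[
\psi_t^n:=J_n^\top\varphi^n_t,\qquad M_N:=J_n^\top R^n_NJ_n=\frac1N\sum_t\psi^n_t(\psi^n_t)^\top.
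\]
A deterministic perturbation argument (Lemma~\ref{lem:lin}) gives
\begin{equation}
\thetawls-\theta_\nul=M_N^{-1}J_n^\top R^n_N\Delta_N+O(\norm{\Delta_N}^2).
\label{eq:lin}
\end{equation}
By~\eqref{eq:normal}, the vector $J_n^\top R^n_N\Delta_N$ equals $N^{-1}\sum_t\psi^n_te_t$ plus a truncation term.
The sum $\sum_t\psi^n_te_t$ is a martingale with the dimension of $\theta$, and its conditional variance is exactly $N\sigma_\nul^2M_N$.

\section{An Example with Slowly Growing Order}
\label{sec:ex}

In this section, we show that D1 and D2 alone do not give the conclusion of Theorem~\ref{thm:clt}.
The cause is a bias at each fixed order, as is known for Durbin's method~\cite{mentz}.

Take $m_l=m_c=1$, $m_f=m_d=0$, $K=0$, and
\[
y_t=u_{t-1}+e_t-\rho e_{t-1},\qquad0<\rho<1.
\]
Let the $e_t$ be standard Gaussian and the $u_t=r_t$ be uniform random signs, all independent.
For each $\tau\ge1$, the products $r_tr_{t-\tau}$ are independent signs, so Assumption~\ref{ass:input}\,i) follows from Hoeffding's inequality and the Borel-Cantelli lemma.
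The rest of Assumptions~\ref{ass:model}--\ref{ass:input} is immediate.

Here, $a_k^\nul=\rho^k$ and $b_k^\nul=\rho^{k-1}$, and the tail telescopes to
\[
v_t=\rho^n(u_{t-n-1}-\rho e_{t-n-1}).
\]
The only regressor correlated with $v_t$ is $-y_{t-n}$.
For fixed $n$, the ergodic theorem thus shows that $R^n_N\Delta_N=s_N+\beta_N$ converges w.p.1 to $-(1+\rho^2)\rho^n$ times the $n$th unit vector.
By Lemma~\ref{lem:R}, $\limsup_N\norm{\Delta_N}\le C\rho^n$.
Since $a_n=(-c_1)^n$, the $n$th row of $J_n$ is $[0\;\;{-n\rho^{n-1}}]$.
Lemma~\ref{lem:lin} now gives, for every sufficiently large fixed $n$,
\[
\liminf_{N\to\infty}\norm{\thetawls-\theta_\nul}\ge(n/C-C)\rho^{2n}>0\quad\text{w.p.1}.
\]
We can therefore choose increasing integers $N_n\ge n^6$ such that, with order $n$ and any $N\ge N_n$, we have $\sqrt N\norm{\thetawls-\theta_\nul}>n$ with probability at least $1-1/n$.
Let $n(N)=n$ for $N_n\le N<N_{n+1}$.
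Then D1 and D2 hold, while $\sqrt N\norm{\thetawls-\theta_\nul}\to\infty$ in probability.

\section{Conclusion}

The asymptotic efficiency of WNSF can be established without a limit distribution for the high-order estimate.
To first order, the weighting undoes the matrix inversion of Step~1, and the error becomes a martingale of fixed dimension.
The accuracy of the ARX estimate matters only through a quadratic remainder, for which a second-moment bound is enough.
As a by-product, Theorem~\ref{thm:clt} holds under weaker order and moment conditions (Remark~\ref{rem:weak}).

\appendices

\section{Auxiliary Results}
\label{app:aux}

We use two textbook facts about martingale differences.
The first is Burkholder's inequality~\cite[Theorem~2.10]{hall} combined with Minkowski's inequality.
The second is the martingale central limit theorem~\cite[Theorem~35.12]{billingsley}, with Lyapunov's condition in place of Lindeberg's.

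\begin{prop}
\label{prop:burk}
If $\xi_1,\dots,\xi_N$ are martingale differences and $p\ge2$, then $\norm{\xi_1+\dots+\xi_N}_{L^p}\le C_p\sqrt N\max_t\norm{\xi_t}_{L^p}$.
\end{prop}

\begin{prop}
\label{prop:clt}
For each $N$, let $\xi_{N,t}$ be scalar martingale differences with respect to $\{\F_t\}$.
Suppose that $\sum_t\E[\xi_{N,t}^2|\F_{t-1}]$ converges in probability to a constant $V>0$, and that $\sum_t\E|\xi_{N,t}|^p\to0$ for some $p>2$.
Then $\sum_t\xi_{N,t}\Rightarrow\mathcal{N}(0,V)$.
\end{prop}

Because the reference is independent of the noise, we condition on it and treat it as deterministic.
The limits in our theorems do not depend on its realization, so the unconditional statements follow by Fubini's theorem and bounded convergence.
Let $\F_t:=\sigma(e_s:s\le t)$.
By the tower property, $\E[e_t|\F_{t-1}]=0$ and $\E[e_t^2|\F_{t-1}]=\sigma_\nul^2$ for $t\ge1$.
By Assumption~\ref{ass:input}\,iii), $x_t$ is $\F_t$-measurable and bounded in $L^{10}$.

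Let $\Phi_x:=\Pi\Phi_w\Pi^*$ and
\begin{equation}
\bar R^n:=\frac1{2\pi}\int_{-\pi}^{\pi}(I_2\otimes\Gamma_n)\Phi_x(I_2\otimes\Gamma_n)^*d\omega.
\label{eq:Rbar}
\end{equation}

\begin{lemma}
\label{lem:R}
Under Assumptions~\ref{ass:model}--\ref{ass:input} and D2, $\norm{R^n_N-\bar R^n}\to0$ w.p.1.
Moreover, there is $\kappa$, depending only on $\Phi_x$, such that w.p.1, for all large $N$,
\begin{equation}
\kappa^{-1}I\le R^n_N\le\kappa I.
\label{eq:kappa}
\end{equation}
\end{lemma}

\begin{proof}
The equations $r_t=u_t+Ky_t$ and $e_t=A_\nul y_t-B_\nul u_t$ show that $\Pi$ has a bounded inverse on the unit circle.
Hence, $\Phi_x$ lies between two positive multiples of the identity.
By Parseval's identity, $\bar R^n$ obeys the same bounds for all $n$.
It thus suffices to prove the first claim.

Let $R_{ww}(\tau):=\operatorname{diag}(R_{rr}(\tau),\sigma_\nul^2 1_{\{\tau=0\}})$.
One entry of $R^N_{ww}(\tau)-R_{ww}(\tau)$ is $O(f_N)$ by assumption.
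The other three are $1/N$ times sums of the martingale differences $r_te_{t-\tau}$, $e_tr_{t-\tau}$, and $e_te_{t-\tau}-\sigma_\nul^2 1_{\{\tau=0\}}$.
By Proposition~\ref{prop:burk}, they are $O(N^{-1/2})$ in $L^5$, uniformly in $0\le\tau<N$.
It follows that
\[
E(i,j):=\frac1N\sum_tw_{t-i}w_{t-j}^\top-R_{ww}(j-i)
\]
satisfies, for all $i,j\ge0$,
\begin{equation}
\norm{E(i,j)}_{L^5}\le Cf_N+C\min\{1,(n+i+j)/N\}.
\label{eq:E}
\end{equation}
Indeed, by transposition we may take $i\le j$.
If $n+i+j<N$, the sum differs from $NR^N_{ww}(j-i)$ by at most $n+i+j$ terms, each bounded in $L^5$.
Otherwise, \eqref{eq:E} holds because its left side is bounded.

The entries of $R^n_N-\bar R^n$ are those of the matrices
\[
\sum_{k,l\ge0}\Pi_kE(i+k,j+l)\Pi_l^\top,\qquad1\le i,j\le n.
\]
For these arguments and large $N$, the minimum in~\eqref{eq:E} is at most
\[
3n/N+\sqrt{(k+l)/N}\le f_N(3+\sqrt k+\sqrt l).
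\]
By Assumption~\ref{ass:input}\,iii), each entry has $L^5$ norm at most $Cf_N$.
Bounding the spectral norm by the Frobenius norm, and applying Minkowski's inequality in $L^{5/2}$ to the $4n^2$ squared entries, we get
\begin{equation}
\norm{R^n_N-\bar R^n}_{L^5}\le Cnf_N.
\label{eq:RLp}
\end{equation}
Since $n\le N^{1/4}$ for large $N$, the sequence $(nf_N)^5$ is summable.
Markov's inequality and the Borel-Cantelli lemma finish the proof.
\end{proof}

\begin{lemma}
\label{lem:tail}
Under Assumptions~\ref{ass:model}--\ref{ass:input}, there are random variables $X_n$, tending to zero w.p.1 as $n\to\infty$, such that~\eqref{eq:kappa} implies
\[
\norm{\beta_N}\le2\kappa\,d(N)+X_n\sqrt{\kappa/N}.
\]
\end{lemma}

\begin{proof}
For a unit vector $\lambda$, the Cauchy-Schwarz inequality gives $|\lambda^\top\beta_N|^2\le(\lambda^\top R^n_N\lambda)N^{-1}\sum_tv_t^2$.
Thus, by the triangle inequality,
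\[
\norm{\beta_N}\le\sqrt{\kappa/N}\sum_{k>n}\gamma_k\Big(\sum_t\norm{x_{t-k}}^2\Big)^{1/2}.
\]
The times $t-k$ lie between $-k$ and $N-n$.
The positive ones contribute at most $\sum_{s=1}^{N-n}\norm{x_s}^2\le2\kappa N$, this being the sum of two diagonal entries of $NR^n_N$.
The bound follows with $X_n:=\sum_{k>n}\gamma_k\sum_{s=-k}^0\norm{x_s}$, which is the tail of a nonnegative series with finite expectation.
\end{proof}

\section{Consistency of Steps 2 and 3}
\label{app:cons}

The next lemma is deterministic and serves for all three theorems.
In its statement and proof, the constants depend only on $\theta_\nul$ and $\kappa$.
We call a matrix with at least as many rows as columns \emph{well conditioned} if its singular values lie between two such positive constants.

\begin{lemma}
\label{lem:lin}
Under Assumption~\ref{ass:model}, there are $n_0$ and $\epsilon_0>0$ such that the following holds for $n\ge n_0$.
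The matrix $J_n$ is well conditioned.
If~\eqref{eq:kappa} holds and $\norm{\Delta_N}\le\epsilon_0$, then $\thetals$ and $\thetawls$ are well defined, both equal $\theta_\nul+O(\norm{\Delta_N})$, and~\eqref{eq:lin} holds.
\end{lemma}

\begin{proof}
Write $Q_\nul:=Q_n(\eta^n_\nul)$ and $T_\nul:=T_n(\theta_\nul)$.
The blocks of $Q_\nul$, $T_\nul$, and $T_\nul^{-1}$ are Toeplitz matrices of fixed stable filters; for $T_\nul^{-1}$, these are $1/C_\nul$, $L_\nul/(F_\nul C_\nul)$, and $1/F_\nul$.
So all three matrices are bounded in $n$.

Suppose that $Q_\nul h=0$ for every $n$.
Let $F_h$, $L_h$, $C_h$, $D_h$ be the polynomials without constant term whose coefficients are the four blocks of $h$.
Then $L_hA_\nul=F_hB_\nul$ and $D_h=C_hA_\nul$; that is,
\[
L_hF_\nul=F_hL_\nul,\qquad D_hC_\nul=C_hD_\nul.
\]
By coprimeness, $(F_h,L_h)=P\cdot(F_\nul,L_\nul)$ for a polynomial $P$.
The degrees force $P$ to be constant, and the constant term of $F_h$ forces $P=0$.
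Likewise, $C_h=D_h=0$, so $h=0$.
Increasing $n$ only adds rows to $Q_\nul$.
Hence, its kernel is trivial from some $n_0$ on, and its smallest singular value does not decrease.
For $n\ge n_0$, the matrices $Q_\nul$, $T_\nul$, and $J_n=T_\nul^{-1}Q_\nul$ are therefore well conditioned.

Now let $\epsilon:=\norm{\Delta_N}$ be small.
Each column of $Q-Q_\nul$ is zero or a shifted part of $\pm\Delta_N$, so $Q=Q_\nul+O(\epsilon)$ is well conditioned.
By~\eqref{eq:identity}, $\hat\eta_N-Q\theta_\nul=T_\nul\Delta_N$, whence
\[
\thetals-\theta_\nul=(Q^\top Q)^{-1}Q^\top T_\nul\Delta_N=O(\epsilon).
\]
It follows that $T:=T_n(\thetals)=T_\nul+O(\epsilon)$, and thus $T^{-1}=T_\nul^{-1}+O(\epsilon)$.
By~\eqref{eq:J}, $Z:=T^{-1}Q=J_n+O(\epsilon)$ is well conditioned.
The normal equations of Step~3 read
\[
Z^\top R^n_NZ\,(\thetawls-\theta_\nul)=Z^\top R^n_N\,T^{-1}T_\nul\,\Delta_N.
\]
By~\eqref{eq:kappa}, $Z^\top R^n_NZ$ and $M_N$ have bounded inverses.
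In particular, $\thetawls-\theta_\nul=O(\epsilon)$.
Replacing $Z$ by $J_n$ and $T^{-1}T_\nul$ by $I$ then changes each side by $O(\epsilon^2)$, which gives~\eqref{eq:lin}.
\end{proof}

\subsubsection*{Proof of Theorems~\ref{thm:ls} and~\ref{thm:wls}}
By Lemmas~\ref{lem:R} and~\ref{lem:lin}, it suffices to show that
\begin{equation}
\norm{\Delta_N}=O\big(\sqrt n\,f_N+d(N)\big)\quad\text{w.p.1},
\label{eq:Deltarate}
\end{equation}
as this bound tends to zero.
By~\eqref{eq:normal} and Lemmas~\ref{lem:R} and~\ref{lem:tail}, we only need the entries of $s_N$ to be uniformly $O(f_N)$ w.p.1.

Fix a sign and an entry $\phi_t$ of $\varphi^n_t$, and let
\[
\xi_t:=\pm f_N\phi_te_t,\quad V:=\sum_t\E[\xi_t^2|\F_{t-1}]\le\sigma_\nul^2\norm{R^n_N}\log N.
\]
Because $\exp(\xi)1_{\{\xi\le1\}}\le1+\xi+\xi^2$ for all real $\xi$,
\[
\E[\exp(\xi_t)1_{\{\xi_t\le1\}}|\F_{t-1}]\le\exp\big(\E[\xi_t^2|\F_{t-1}]\big).
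\]
By successive conditioning, $\exp(\sum_t\xi_t-V)1_{\{\max_t\xi_t\le1\}}$ has expectation at most one.
Markov's inequality gives
\begin{align*}
\mathbb{P}\Big(\sum_t\xi_t>V+2\log N\Big)&\le N^{-2}+\sum_t\E|\xi_t|^5\\
&\le N^{-2}+CNf_N^5.
\end{align*}
This remains summable in $N$ after multiplication by the number $4n=O(N^{1/4})$ of signs and entries.
Thus, w.p.1 and for large $N$, every entry of $s_N$ has modulus at most $(\sigma_\nul^2\kappa+2)\log N/(Nf_N)=(\sigma_\nul^2\kappa+2)f_N$.
\hfill$\qed$

\section{Asymptotic Distribution and Covariance of Step 3}
\label{app:clt}

This appendix uses Lemmas~\ref{lem:R}--\ref{lem:lin}, but not the almost-sure rate~\eqref{eq:Deltarate}.

\subsubsection*{Proof of Theorem~\ref{thm:clt}}
Martingale differences are orthogonal, so $\E\norm{s_N}^2\le Cn/N$.
By Lemma~\ref{lem:tail} and D3, $\norm{\beta_N}=o_p(N^{-1/2})$.
Hence, by~\eqref{eq:normal} and~\eqref{eq:kappa},
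\[
\norm{\Delta_N}^2=O_p(n/N)=o_p(N^{-1/2}).
\]
Lemma~\ref{lem:lin} thus applies with probability tending to one.
Inserting~\eqref{eq:normal} in~\eqref{eq:lin}, we obtain
\begin{equation}
\sqrt N(\thetawls-\theta_\nul)=M_N^{-1}\frac1{\sqrt N}\sum_t\psi^n_te_t+o_p(1).
\label{eq:score}
\end{equation}

Next, we find the limit of $M_N$.
Since $J_n$ is the Jacobian of $\eta^n$, the filter $J_n^\top(I_2\otimes\Gamma_n)$ is the truncation at lag $n$ of $\Psi:=[\nabla A\;\;\nabla B]$.
The entries of $\Psi$ are rational with denominator $F_\nul^2C_\nul^2$, so their coefficients are absolutely summable.
Consequently, $\psi^n_t$ is bounded in $L^{10}$, uniformly in $n$ and $t$, and the truncations converge uniformly on the unit circle.
By Lemma~\ref{lem:R} and~\eqref{eq:Rbar},
\begin{equation}
M_N\to\frac1{2\pi}\int_{-\pi}^{\pi}\Psi\Phi_x\Psi^*d\omega\quad\text{in probability}.
\label{eq:Mlim}
\end{equation}
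Now $x_t=\Lambda z_t$, with $\Lambda:=\left[\begin{smallmatrix}-G_\nul&-H_\nul\\1&0\end{smallmatrix}\right]$, so $\Phi_x=\Lambda\Phi_z\Lambda^*$.
Differentiating $A=1/H$ and $B=GA$ gives
\[
\Psi\Lambda=\begin{bmatrix}\nabla B-G_\nul\nabla A&-H_\nul\nabla A\end{bmatrix}=\Omega.
\]
The limit in~\eqref{eq:Mlim} is therefore the matrix $\MCR$ in~\eqref{eq:MCR}.
It is positive definite because $J_n$ is well conditioned and~\eqref{eq:kappa} holds.

Finally, fix $\lambda\ne0$ and let $\xi_{N,t}:=N^{-1/2}\lambda^\top\psi^n_te_t$.
These are martingale differences, with $\sum_t\E|\xi_{N,t}|^5\le CN^{-3/2}$ and
\[
\sum_t\E[\xi_{N,t}^2|\F_{t-1}]=\sigma_\nul^2\lambda^\top M_N\lambda\to\sigma_\nul^2\lambda^\top\MCR\lambda
\]
in probability.
Proposition~\ref{prop:clt} and the Cram\'er-Wold device give $N^{-1/2}\sum_t\psi^n_te_t\Rightarrow\mathcal{N}(0,\sigma_\nul^2\MCR)$.
The theorem follows from~\eqref{eq:score} and Slutsky's lemma.
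\hfill$\qed$

\begin{remark}
\label{rem:weak}
Theorem~\ref{thm:clt} remains true if D2 is weakened to $n^2\log N/N\to0$, and the tenth moment to a moment of order $2p$ for some $p>2$.
Indeed, \eqref{eq:RLp} then holds in $L^p$ with the same proof.
So $\norm{R^n_N-\bar R^n}\to0$ in probability, and~\eqref{eq:kappa} holds with probability tending to one.
This is all that the proof above needs from Lemma~\ref{lem:R}, and it applies with the exponents $5$ and $10$ replaced by $p$ and $2p$ (the Lyapunov sum is then at most $CN^{1-p/2}$).
\end{remark}

\end{document}
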